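# A short convergence proof for a descent three-term derivative-free method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ibrahim, Kumam, Abubakar and Abubakar introduced a three-term derivative-free projection method for nonlinear equations arising in compressive sensing. They proved its global convergence when the operator is monotone and Lipschitz continuous and a solution exists. We give a short, self-contained proof of their theorem. If the residuals stayed away from zero, the two correction terms of the search direction would tend to zero, and the line search would be rejecting steps that satisfy its test. No steplength bound, norm estimate for the direction, or subsequence is needed. Monotonicity and the existence of a solution are still assumed, but Lipschitz continuity is weakened to continuity.

*2010 Mathematics Subject Classification.* 65K10; 65H10.

*Key words and phrases.* Monotone equations, conjugate gradient method, projection method, global convergence.

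## 1. Introduction

In compressed sensing, a sparse signal is recovered from noisy measurements $b$, taken with a matrix $T$, by solving

$$\min_{\xi}\Big\{\tfrac12\|T\xi-b\|^2+\tau\|\xi\|_1\Big\},\qquad \tau>0. \tag{1.1}$$

Figueiredo et al. [2] split $\xi$ into its positive and negative parts and obtained a convex quadratic program $\min\{\frac12\langle z,Gz\rangle+\langle c,z\rangle: z\ge0\}$. Xiao et al. [12, 13] worked with its optimality condition, the componentwise equation

$$\min\{z,Gz+c\}=0. \tag{1.2}$$

This is an instance of the problem

$$\text{find } z\in\Omega \text{ such that } F(z)=0, \tag{1.3}$$

where $F:\mathbb R^n\to\mathbb R^n$ and $\Omega\subseteq\mathbb R^n$ is nonempty, closed and convex.

For monotone $F$, many methods for (1.3) combine a conjugate gradient direction with the hyperplane projection of Solodov and Svaiter [11]. Ibrahim et al. [5] used a variant of the three-term direction of Andrei [1]. Their main result [5, Theorem 3.2] states that $\liminf_{k\to\infty}\|F(z^k)\|=0$ when $F$ is monotone and Lipschitz continuous and (1.3) has a solution. Besides a descent inequality and a Fejér inequality, their proof needs a lower bound on the steplength and a term-by-term upper estimate of the direction $d^k$. Both depend on the Lipschitz constant.

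The shortest alternative known to us goes through the general theory of such methods; see Ou and Li [9] and Jin et al. [7, Theorem 4.1]. There the steplength bound is replaced by a limit along convergent subsequences of the iterates and the directions, as in [11]. However, the framework of [7] assumes $\|d^k\|\le C\|F(z^k)\|$, so the estimate of the direction must still be proved. Hamiss et al. [4, Theorem 1] use the same subsequence argument for another direction, and Kimiaei et al. [8] enforce the required bounds by modifying the direction. Convergence without Lipschitz continuity has been obtained for other methods, for example in [6].

In this paper, we remove both the estimate of the direction and the argument that follows it. We write $d^{k+1}+F(z^{k+1})$ so that each term contains a factor that tends to zero. This one identity gives the descent inequality. It also shows that $d^k+F(z^k)\to0$ if the theorem fails, and a single application of the Cauchy–Schwarz inequality then gives a contradiction. The Lipschitz constant never appears, so the proof covers every continuous monotone $F$ for which (1.3) is solvable.

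The idea that a conjugate gradient direction returns to steepest descent after a small step comes from unconstrained optimization. It is due to Powell [10] and underlies Property (∗) of Gilbert and Nocedal [3]. The Fejér inequality and the use of the last rejected trial step go back to [11], and the descent inequality is in [5], following [1]. Everything we need from these works is proved below.

Section 2 recalls the algorithm, and Section 3 contains the proof. We write $\|\cdot\|$ for the Euclidean norm and $P_\Omega$ for the nearest-point projection onto $\Omega$. The only property of $P_\Omega$ that we use is the standard inequality

$$\|P_\Omega(x)-z\|\le\|x-z\|,\qquad x\in\mathbb R^n,\ z\in\Omega. \tag{1.4}$$

## 2. Preliminaries and Algorithm

Write $F^k=F(z^k)$. Given an iterate $z^k$, a direction $d^k$ and a steplength $\alpha^k>0$, set

$$s^k=\alpha^kd^k,\qquad u^k=z^k+s^k,\qquad y^k=F(u^k)-F^k+rs^k, \tag{2.5}$$

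$$w^k=y^k+\Big(1+\max\Big\{0,-\frac{\langle d^k,y^k\rangle}{\|d^k\|^2}\Big\}\Big)d^k. \tag{2.6}$$

The directions of [5] are

$$d^0=-F^0,\qquad d^{k+1}=-F^{k+1}-\delta^{k+1}s^k-\eta^{k+1}y^k, \tag{2.7}$$

where

$$\eta^{k+1}=\frac{\langle s^k,F^{k+1}\rangle}{\langle w^k,s^k\rangle},\qquad
\delta^{k+1}=\Big(1+\frac{\|y^k\|^2}{\langle w^k,s^k\rangle}\Big)\eta^{k+1}-\frac{\langle y^k,F^{k+1}\rangle}{\langle w^k,s^k\rangle}.$$

Formula (2.17) of [5] has an undefined factor $\theta^k$ in front of $F^k$. It equals $1$ in the definition (2.12) of that paper and in its estimates, and we take this value.

**Algorithm 2.1** ([5]).

**Initialization.** Take $z^0\in\Omega$, $Tol\in[0,1)$, $\sigma>0$, $r>0$, $\gamma\in(0,1]$, $\rho\in(0,1)$ and $\kappa\in(0,2)$. Put $k=0$.

**Step 0.** Stop if $\|F^k\|\le Tol$. Otherwise obtain $d^k$ from (2.7).

**Step 1.** Let $\alpha^k$ be the first number $\alpha$ in the list $\sigma,\sigma\gamma,\sigma\gamma^2,\dots$ such that

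$$-\langle F(z^k+\alpha d^k),d^k\rangle\ge\rho\alpha\|F(z^k+\alpha d^k)\|\,\|d^k\|^2. \tag{2.8}$$

**Step 2.** Stop if $u^k\in\Omega$ and $\|F(u^k)\|\le Tol$. Otherwise put

$$z^{k+1}=P_\Omega\big[z^k-\kappa\mu^kF(u^k)\big],\qquad \mu^k=\frac{\langle F(u^k),z^k-u^k\rangle}{\|F(u^k)\|^2}. \tag{2.9}$$

**Step 3.** Increase $k$ by one and return to Step 0.

As in [5], the convergence theorem concerns an infinite sequence generated by the algorithm. In particular, $F^k\ne0$ and $F(u^k)\neq0$ for every $k$. Remark 3.5 discusses when the steps can be carried out.

## 3. Convergence Analysis

We work under the following conditions.

1. The solution set $Sol_{F,\Omega}$ of (1.3) is nonempty.
2. $F$ is continuous on $\mathbb R^n$.
3. $F$ is monotone: $\langle F(x)-F(z),x-z\rangle\ge0$ for all $x,z\in\mathbb R^n$.

These are the standing conditions of [5], with continuity in place of Lipschitz continuity. The first lemma needs none of them.

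**Lemma 3.1.** *The directions generated by Algorithm 2.1 satisfy*

$$\langle F^k,d^k\rangle\le-\|F^k\|^2,\qquad\text{and hence}\qquad\|d^k\|\ge\|F^k\|. \tag{3.10}$$

*Moreover, $p^k:=s^k/\langle w^k,s^k\rangle$ is well defined, $\|p^k\|\le1/\|d^k\|$, and*

$$d^{k+1}+F^{k+1}=\langle y^k,F^{k+1}\rangle\,p^k-\langle p^k,F^{k+1}\rangle\big(y^k+s^k+\|y^k\|^2p^k\big). \tag{3.11}$$

*Proof.* Inequality (3.10) is clear for $k=0$. Assume it for $k$, so that $d^k\ne0$. By (2.6), $\langle w^k,d^k\rangle\ge\|d^k\|^2$. Therefore

$$t:=\langle w^k,s^k\rangle\ge\|s^k\|\,\|d^k\|>0,$$

which gives the claims about $p^k$.

Omit the index $k$ and write $g=F^{k+1}$. The definitions read

$$\eta^{k+1}=\langle p,g\rangle,\qquad \delta^{k+1}s=\langle p,g\rangle\big(s+\|y\|^2p\big)-\langle y,g\rangle p,$$

so (3.11) is just (2.7). Take the inner product of (3.11) with $g$. The two terms $\langle y,g\rangle\langle p,g\rangle$ cancel, and since $s=tp$,

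$$\langle d^{k+1}+g,g\rangle=-(t+\|y\|^2)\langle p,g\rangle^2\le0.$$

This is (3.10) for $k+1$. □

**Lemma 3.2.** *Let conditions 1 and 3 hold, and let $\{z^k\}$ be an infinite sequence generated by Algorithm 2.1. Then $\|z^k-z^*\|$ is nonincreasing for every $z^*\in Sol_{F,\Omega}$, and $s^k\to0$.*

*Proof.* Write $g=F(u^k)$. Multiplying (2.8) by $\alpha^k/\|g\|$ gives $\mu^k\|g\|\ge\rho\|s^k\|^2$. Monotonicity gives $\langle g,u^k-z^*\rangle\ge0$, so $\langle g,z^k-z^*\rangle\ge\langle g,z^k-u^k\rangle=\mu^k\|g\|^2$. Hence, by (1.4),

$$\begin{aligned}
\|z^{k+1}-z^*\|^2&\le\|z^k-z^*\|^2-2\kappa\mu^k\langle g,z^k-z^*\rangle+\kappa^2(\mu^k\|g\|)^2\\
&\le\|z^k-z^*\|^2-\kappa(2-\kappa)(\mu^k\|g\|)^2\\
&\le\|z^k-z^*\|^2-\kappa(2-\kappa)\rho^2\|s^k\|^4 .
\end{aligned}$$

Thus the distances are nonincreasing, and summing over $k$ gives $\sum_k\|s^k\|^4<\infty$. □

We can now prove the main theorem, which contains [5, Theorem 3.2].

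**Theorem 3.3.** *Let conditions 1–3 hold, and let $\{z^k\}$ be an infinite sequence generated by Algorithm 2.1. Then*

$$\liminf_{k\to\infty}\|F(z^k)\|=0.$$

*Proof.* Suppose not. By (3.10), there is $\omega>0$ with $\|d^k\|\ge\omega$ for all large $k$. Put $v^k=z^k+s^k/\gamma$. By Lemma 3.2, $s^k\to0$ and the points $z^k,u^k,v^k$ lie in one closed ball. On this ball $F$ is bounded and uniformly continuous, so

$$y^k\to0\qquad\text{and}\qquad F(v^k)-F^k\to0.$$

In (3.11), the vectors $p^k$ and $F^{k+1}$ are bounded, and every term on the right contains $s^k$ or $y^k$. Hence $d^k+F^k\to0$, and therefore

$$d^k+F(v^k)\to0. \tag{3.12}$$

Also $\alpha^k=\|s^k\|/\|d^k\|\to0$. So for large $k$ we have $\alpha^k<\sigma$, which means that $\alpha^k/\gamma$ was tried and failed (2.8):

$$-\langle F(v^k),d^k\rangle<\frac\rho\gamma\,\|F(v^k)\|\,\|s^k\|\,\|d^k\|.$$

Add $\langle d^k+F(v^k),d^k\rangle$ to both sides, apply the Cauchy–Schwarz inequality on the right, and divide by $\|d^k\|$. This gives

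$$\omega\le\|d^k\|<\|d^k+F(v^k)\|+\frac\rho\gamma\,\|F(v^k)\|\,\|s^k\|.$$

The right side tends to $0$ by (3.12) and Lemma 3.2, a contradiction. □

The usual Fejér argument [11] upgrades this to convergence of the iterates.

**Corollary 3.4.** *Under the assumptions of Theorem 3.3, $\{z^k\}$ converges to a solution of (1.3). In particular, $F(z^k)\to0$.*

*Proof.* The sequence is bounded and lies in the closed set $\Omega$. By Theorem 3.3 and continuity, it has a cluster point $\bar z\in Sol_{F,\Omega}$. By Lemma 3.2, $\|z^k-\bar z\|$ is nonincreasing. It tends to $0$ along a subsequence, so it tends to $0$. □

**Remark 3.5.** If $F$ is continuous and $\gamma<1$, Step 1 always terminates. Indeed, as $\alpha\downarrow0$, the left side of (2.8) tends to $-\langle F^k,d^k\rangle>0$ and the right side tends to $0$. If $\gamma=1$, there is no backtracking and Step 1 may fail. Theorem 3.3 still covers every infinite run, since $\alpha^k<\sigma$ is then already a contradiction.

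The only other obstacle, present also in [5], is that $\mu^k$ is undefined when $F(u^k)=0$ and $u^k\notin\Omega$. This cannot occur if all zeros of $F$ lie in $\Omega$, as is the case for (1.2) with $\Omega$ the nonnegative orthant. Consequently, if conditions 1–3 hold, $\gamma<1$, $Tol>0$ and all zeros of $F$ lie in $\Omega$, then the algorithm reaches its tolerance in finitely many iterations.

**Remark 3.6.** The statement of [5, Theorem 3.2] names only the first two conditions of that paper. Monotonicity is a standing assumption there, stated in its abstract and used through its Lemma 3.3, and it cannot simply be omitted. Take $\Omega=\mathbb R$, $F(z)=-z$, $z^0=1$ and $\gamma<1$. Whenever $z^k\ge1$, (3.10) gives $d^k>0$, and (2.9) gives $z^{k+1}=z^k+\kappa s^k>z^k$. Hence $|F(z^k)|\ge1$ for all $k$.

Our proof uses monotonicity only through the inequality $\langle F(u),u-z^*\rangle\ge0$ for $u\in\mathbb R^n$ and $z^*\in Sol_{F,\Omega}$. This inequality can therefore replace condition 3. It holds, for example, when $F$ is pseudomonotone.

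## Conclusion

We have reproved the global convergence theorem of [5] for the same algorithm and the same range of parameters, assuming that the operator is continuous and monotone and that a solution exists. Identity (3.11) shows that a nonconvergent run would asymptotically follow the negative residual, and the line search rules this out. This observation replaces the steplength bound, the estimate of the direction and the Lipschitz condition.
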